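\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{PHASELESS SUPER-RESOLUTION OF EVERY SEPARATED SIGNAL WITH FIVE FIXED MASKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In phaseless super-resolution, a sparse signal has to be reconstructed from low-frequency Fourier intensities of a few masked copies of it. Salehi, Jaganathan and Hassibi \cite{SJH} showed that five masks and one semidefinite program suffice, provided that the spikes are well separated and that no low-frequency Fourier coefficient of the signal is zero. The second assumption excludes, for example, all zero-mean signals. We remove it. We give five explicit masks for which the same program recovers \emph{every} signal that satisfies the minimum separation condition. More generally, if $l_1$ minimization recovers a $k$-sparse signal from low frequencies with phase, then $O(k+\log K)$ additional frequencies suffice without phase, where $K$ is the cutoff frequency. We also show that a guarantee for all separated signals is in general impossible with three masks of any kind, and with the masks of \cite{SJH}.
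\end{abstract}

\noindent\textbf{Keywords:} Super-resolution, phase retrieval, masks, uniform recovery, semidefinite relaxation.

\section{Introduction}

Optical instruments and sensor arrays lose information in two ways. A finite aperture discards the high frequencies, and an intensity detector discards the phase. Undoing the first loss is \textit{super-resolution} \cite{CFG,FG}, and undoing the second is \textit{phase retrieval} \cite{CESV}. In \textit{phaseless super-resolution} both must be undone at once.

Without masks, almost all $k$-sparse signals can be recovered, up to trivial ambiguities, from about $2k^2$ low-frequency intensities \cite{CEG}. Jaganathan et al.\ \cite{JSFEH} used three masks to recover separated spikes by convex programming. Cho et al.\ \cite{Cho} carried this result off the grid, and Salehi et al.\ \cite{SJH} found a more flexible family of five masks. These three results pass the phase from one Fourier coefficient to another, and they assume that the coefficients are non-zero. A random modulation makes this true almost surely for a given signal \cite{CESV}. However, a fixed invertible modulation only permutes the separated signals, so some of them still fail. Guarantees for all signals are known in ordinary phase retrieval, with logarithmically many masks and all frequencies \cite{BCM}, or with specially designed measurement vectors \cite{BH,Kech}. They do not apply to low-frequency masked data.

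We prove that five fixed masks suffice for all separated signals, with no change to the convex program of \cite{SJH}. To our knowledge, no such guarantee was known for any bounded number of masks. The number five is within one of the best possible.

Section 2 formulates the problem and states the results. Section 3 interprets them for two sensing systems. Section 4 proves the recovery theorems, using a lemma that is established in the Appendix. Section 5 proves the lower bounds.

\section{Main Result}

Let $x\in\mathbb C^N$ have support $T$ and sparsity $k=|T|\geq1$. Let $\Delta$ be the least cyclic distance between two points of $T$, with $\Delta=N$ if $k=1$. The DFT of $x$ is
\[
y[m]=f_m^\star x=\sum_{t=0}^{N-1}x[t]z_t^m,\qquad z_t=e^{-i2\pi t/N},\quad m\in\mathbb Z .
\]
Given diagonal masks $D_0,\ldots,D_{R-1}$, we observe $Z[m,r]=|f_m^\star D_rx|^2$ for $|m|\leq K$. The program of \cite{SJH} searches for $xx^\star$ among Hermitian matrices:
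\begin{equation}\label{main}
\begin{aligned}
&\text{minimize}&&\|X\|_1=\textstyle\sum_{t,t'}|X[t,t']|\\
&\text{subject to}&&\operatorname{trace}(D_r^\star f_mf_m^\star D_rX)=Z[m,r],\quad |m|\leq K,\ 0\leq r<R,\\
&&&X\succeq0 .
\end{aligned}
\end{equation}
Let $D^{(l)}$ be the diagonal matrix with entries $e^{i2\pi lt/N}$, so that $D^{(l)}x$ has DFT $y[m-l]$. The main theorem of \cite{SJH} uses the masks
\begin{equation}\label{old}
I,\quad I+D^{(l_1)},\quad I-iD^{(l_1)},\quad I+D^{(l_2)},\quad I-iD^{(l_2)},
\end{equation}
where $l_1,l_2$ are coprime and $|l_1|+|l_2|\leq2K$. It states that $xx^\star$ is the unique optimizer when $\Delta\geq CN/K$, for a numerical constant $C$, and
\begin{equation}\label{nonzero}
y[m]\neq0\quad\text{for all }|m|\leq K .
\end{equation}

\subsection{Contribution}

Our masks are Gaussian combinations of the same matrices $D^{(l)}$. For a positive integer $L$, put $\epsilon=e^{-L^2/15000}$ and
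\begin{equation}\label{masks}
D_r=\sum_{|l|\leq L}h_r[l]D^{(l)},\qquad 0\leq r\leq4,
\end{equation}
where
\begin{align*}
h_0[l]&=e^{-(l+1/2)^2},\\
h_1[l]&=e^{-(1+\epsilon^2)l^2+i\epsilon l},& h_2[l]&=(-1)^le^{-l^2+i\epsilon l},\\
h_3[l]&=e^{-l^2-i\epsilon l},& h_4[l]&=(-1)^le^{-(l+1/2)^2-i\epsilon l}.
\end{align*}
With these masks, \eqref{nonzero} is not needed.

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that, for all $N$, $K$ and $x$, the matrix $xx^\star$ is the unique optimizer of \eqref{main} whenever
\begin{enumerate}
\item $\Delta\geq CN/K$;
\item the five masks \eqref{masks} are used, with $L=\lfloor K/4\rfloor$.
\end{enumerate}
\end{theorem}

This follows from a statement that compares phaseless recovery directly with recovery from phased data.

\begin{theorem}\label{thm:general}
There is a numerical constant $C_0$ such that $xx^\star$ is the unique optimizer of \eqref{main} whenever
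\begin{enumerate}
\item $x$ has the least $l_1$-norm among the signals whose DFT equals $y[m]$ for $|m|\leq K-2L$;
\item the five masks \eqref{masks} are used, with $C_0(k+\log K)\leq L\leq K/2$.
\end{enumerate}
Under the same conditions, suppose that each $Z[m,r]$ has an error of at most $\nu$, and that each equality in \eqref{main} is imposed with tolerance $\nu$. Then every optimizer $X$ satisfies
\begin{equation}\label{noise}
\max_{|a|,|b|\leq2K}|f_a^\star(X-xx^\star)f_b|\leq\epsilon^{-3}\nu .
\end{equation}
\end{theorem}

By \cite[Theorem 2.2]{FG}, Condition 1 holds if $K-2L\geq10^3$ and $\Delta\geq1.26N/(K-2L)$. For sparsity $k=o(K)$ we may take $L=o(K)$. Separation $(1.26+o(1))N/K$ then suffices, which matches that theorem for phased data. Condition 1 also holds for every non-negative $x$, since $\|x\|_1=y[0]$. Such signals are therefore recovered with $K=O(k)$ and no separation at all.

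The next result limits how far the masks can be simplified.

\begin{proposition}\label{prop:lower}
Let $C>0$, and suppose that $N$ has a divisor $M$ with $9\leq M\leq K/C$. Suppose that the data from $R$ masks distinguish, up to a global phase, all signals with $\Delta\geq CN/K$. Then:
\begin{enumerate}
\item $R\geq4$;
\item the masks are not those in \eqref{old}, for any choice of $l_1,l_2$;
\item if each mask is a combination of at most $s$ of the matrices $D^{(l)}$, then $Rs(s-1)\geq M-1$.
\end{enumerate}
\end{proposition}

Thus the least number of masks for which Theorem \ref{thm:main} can hold for all $N$ is four or five. We do not decide which.

\medskip\noindent\textbf{Remark:} The constants $C$ and $C_0$ are large and have not been optimized. The factor in \eqref{noise} depends on neither $N$ nor $x$, but it is exponential in $L^2$, and the mask weights are specified to a comparable precision. The results concern exact recoverability, and we make no claim of good numerical conditioning.

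\section{Applications}

\subsection{Phaseless Direction of Arrival Estimation}

In the array model of \cite[Section 3.1]{SJH}, the scene is observed by $2K+1$ receivers half a wavelength apart. A transmitter displaced by $l$ half-wavelengths applies the mask $D^{(l)}$. By superposition, $D_r$ is obtained by driving $2L+1$ transmitters with the weights $h_r[l]$. Five transmissions then determine every separated scene on the grid, even if the echoes cancel at most of the receivers. This takes more transmitters than \eqref{old}. By part 3 of Proposition \ref{prop:lower}, some increase is unavoidable: five masks can need a number of transmitters of order at least $\sqrt K$.

\subsection{Coherent Diffraction Imaging}

In the model of \cite[Section 3.2]{SJH}, $D^{(l)}$ corresponds to a tilted plane wave, so $D_r$ is a coherent fan of plane waves with a Gaussian profile. Condition \eqref{nonzero} asks for a diffraction pattern without dark samples. It fails for periodic objects, whose patterns vanish between the diffraction orders. Theorem \ref{thm:main} covers such objects as soon as their spikes are separated.

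\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}

All constants in $O(\cdot)$ are numerical. Under the hypotheses of Theorem \ref{thm:main}, we have $K\geq C$, $k\leq N/\Delta\leq K/C$ and $K-2L\geq K/2$. For large $C$, both conditions of Theorem \ref{thm:general} hold, the first by the result of \cite{FG} quoted above. It remains to prove Theorem \ref{thm:general}. We take $C_0\geq100$ and treat all $\nu\geq0$ together.

Let $X$ be an optimizer, so that $\|X\|_1\leq\|x\|_1^2$. Put $\Xi=X-xx^\star$, $H[a,b]=f_a^\star\Xi f_b$, $K_1=K-2L+k$, and
\[
\eta=\max_{|a|,|b|\leq2K}|H[a,b]|,\qquad
\eta_1=\max_{|a|,|b|\leq K_1}|H[a,b]|,\qquad
\bar\eta=\max(\eta,2\epsilon^{-3}\nu).
\]
There are two steps. First, the constraints imply
\begin{equation}\label{step1}
\eta_1\leq K^{O(k)}e^{O(k^2)}\epsilon^{1/36}\,\bar\eta .
\end{equation}
Second, the objective implies
\begin{equation}\label{step2}
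\eta\leq K^{O(k)}\eta_1 .
\end{equation}
Unlike in \cite{SJH}, we never show that the constraints alone determine any entry of $H$. We show that they make the central entries much smaller than the objective permits, unless all the entries vanish.

We identify a Laurent polynomial $f=\sum_af[a]z^a$ with its coefficient sequence, write $\|f\|_1=\sum_a|f[a]|$, and define the Hermitian form
\begin{equation}\label{form}
\langle f,g\rangle=\sum_{a,b}f[a]H[a,b]\overline{g[b]}
=\sum_{t,t'}\Xi[t,t']f(z_t)\overline{g(z_{t'})}.
\end{equation}
Since $X\succeq0$, this form is positive semidefinite on the hyperplane
\[
\mathcal N=\Big\{f:\sum_af[a]y[a]=0\Big\}.
\]
The two lemmas used below are stated at the end of this section.

\medskip\noindent\textbf{First step.}
We may assume $\bar\eta>0$. Let $A(z)=\prod_{t\in T}(z-z_t)$. By the Vandermonde determinant, no $k$ consecutive entries of $y$ all vanish. Rescaling $y$ does not change $\mathcal N$, so in this step we normalize $\max_{|a|\leq2K}|y[a]|=1$.

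Let $I\subset[-2K,2K]$ be a block of $k$ consecutive integers. For $|a|\leq 2K$, Lemma \ref{lem:div} gives $y[a]=\sum_{n\in I}U[n]y[n]$ with $\|U\|_1\leq(9K)^k$. Hence $I$ contains an index $n$ with $|y[n]|\geq\mu:=(9K)^{-k}$. Let $n_1<\cdots<n_J$ be all such indices in $[-K_1,K_1]$. Consecutive ones differ by at most $k$, and every integer of $[-K_1,K_1]$ is within $k$ of one of them.

Each measurement of $\Xi$ is at most $2\nu\leq\epsilon^3\bar\eta$ in modulus. Also $K_1+L\leq K$ and $K_1+2L\leq2K$. So Lemma \ref{lem:local} applies to $H/\bar\eta$ and $y$, with the origin moved to $n_j$. It gives
\begin{equation}\label{blocks}
|H[a,b]|\leq\mu^2\beta\quad\text{if }|a-n_j|,|b-n_j|\leq k,
\qquad \beta:=e^{O(k^2)}\mu^{-38}\epsilon^{1/36}\bar\eta .
\end{equation}

We now join these blocks. Put $\phi_j=z^{n_j}/y[n_j]$. Call $\psi$ a \emph{link at $j$} if $\psi=\phi_{j+1}-\phi_j$, or if $\psi=z^a-y[a]\phi_j$ with $|a-n_j|\leq k$. A link at $j$ lies in $\mathcal N$, and \eqref{blocks} gives $\langle\psi,\psi\rangle\leq4\beta$ and $|\langle\phi_j,\psi\rangle|\leq2\beta$. For every $|a|\leq K_1$ and every $j$, the polynomial $z^a-y[a]\phi_j$ is a combination of at most $J$ links, with coefficients of modulus at most one. By the Cauchy--Schwarz inequality on $\mathcal N$, every link $\psi$ at $j$ therefore satisfies
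\[
|\langle z^a,\psi\rangle|\leq|\langle z^a-y[a]\phi_j,\psi\rangle|+|\langle\phi_j,\psi\rangle|\leq6J\beta .
\]
Given $|a|,|b|\leq K_1$, choose $j$ with $|a-n_j|\leq k$. Then
\[
|H[a,b]|\leq|\langle z^a,\phi_j\rangle|+|\langle z^a,z^b-y[b]\phi_j\rangle|\leq\beta+6J^2\beta .
\]
As $J\leq2K+1$, this proves \eqref{step1}.

\medskip\noindent\textbf{Second step.}
By Condition 1 and duality, there is a Laurent polynomial $q$ with exponents in $[-(K-2L),K-2L]$ such that
\[
|q(z_t)|\leq1\ \text{ for all }t,\qquad\sum_tx[t]q(z_t)=\|x\|_1 .
\]
We may take its exponents to be distinct modulo $N$. Fourier inversion then bounds each coefficient by one, so $\|q\|_1\leq2K+1$.

As in the stability analysis of \cite{CFGnoise}, we need a certificate that decays away from $T$. We get one by means of the annihilating polynomial. Let $\omega$ be the Laurent polynomial that equals $4^{-k}|A|^2$ on the unit circle. Its exponents lie in $[-k,k]$, and $\|\omega\|_1\leq1$. Moreover $0\leq\omega(z_t)\leq1$, with $\omega(z_t)=0$ exactly when $t\in T$. Put
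\[
S=\sum_{t,t'}|X[t,t']|\,\omega(z_t)=\sum_{t,t'}|\Xi[t,t']|\,\omega(z_t).
\]
By \eqref{form},
\[
\operatorname{Re}\langle(1-\omega)q,q\rangle\leq\|X\|_1-S-\|x\|_1^2\leq-S .
\]
The left side involves only exponents in $[-K_1,K_1]$. Hence
\begin{equation}\label{mass}
S\leq2(2K+1)^2\eta_1 .
\end{equation}
Apply Lemma \ref{lem:div} to $A^2$ and the block $[-k,k-1]$, and write $z^a=B_aA^2+U_a$ for $|a|\leq2K$. Then
\[
H[a,b]=\langle B_aA^2,z^b\rangle+\langle U_a,B_bA^2\rangle+\langle U_a,U_b\rangle .
\]
By the second expression in \eqref{form}, and because $\Xi$ is Hermitian, each of the first two terms has modulus at most $4^k(9K)^{4k}S$. The third has modulus at most $(9K)^{4k}\eta_1$. With \eqref{mass}, this proves \eqref{step2}.

\medskip\noindent\textbf{Conclusion.}
The two steps give
\[
\eta\leq\exp\big(O((k+\log K)^2)-L^2/540000\big)\,\bar\eta\leq\bar\eta/2
\]
when $C_0$ is large enough. Therefore $\eta\leq\epsilon^{-3}\nu$, which is \eqref{noise}. If $\nu=0$, then $S=0$ by \eqref{mass}, so $\Xi$ is supported on $T\times T$. Since $H[a,b]=0$ for $0\leq a,b<k$, the Vandermonde determinant gives $\Xi=0$. \qed

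\begin{lemma}\label{lem:div}
Let $A$ be a monic polynomial of degree $n\geq1$ with all its roots on the unit circle. Let $I\subset[-2K,2K]$ be a block of $n$ consecutive integers, and let $|a|\leq2K$. Then $z^a=BA+U$ for Laurent polynomials $B,U$ such that the exponents of $U$ lie in $I$ and $\|B\|_1,\|U\|_1\leq(9K)^n$.
\end{lemma}

\begin{proof}
Suppose that $a\geq\min I$. After a shift, $I=\{0,\ldots,n-1\}$ and $0\leq a\leq4K$. Use ordinary division. The quotient $B$ is the polynomial part of the expansion of $z^a/A(z)$ at infinity. The coefficients of this expansion are dominated by those of $z^a/(z-1)^n$, so $\|B\|_1\leq\binom an\leq(4K)^n$. Since $\|A\|_1\leq2^n$, we get $\|U\|_1\leq1+(8K)^n$. If $a<\min I$, argue in the same way with the variable $1/z$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $k\geq1$, $L\geq100k$ and $0<\mu\leq1$. Let $H$ be a Hermitian matrix and $y$ a vector, both indexed by $[-2L,2L]$, with entries of modulus at most one. Suppose that
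\begin{enumerate}
\item $|y[0]|\geq\mu$;
\item the form $\langle f,g\rangle=\sum f[a]H[a,b]\overline{g[b]}$ is positive semidefinite on $\mathcal N=\{f:\sum f[a]y[a]=0\}$;
\item for $|m|\leq L$ and $0\leq r\leq4$,
\[
\Big|\sum_{|l|,|l'|\leq L}h_r[l]\overline{h_r[l']}\,H[m-l,m-l']\Big|\leq\epsilon^3 .
\]
\end{enumerate}
Then $|H[a,b]|\leq e^{O(k^2)}\mu^{-36}\epsilon^{1/36}$ for $|a|,|b|\leq k$.
\end{lemma}

This lemma is the only place where the choice of masks matters. It is proved in the Appendix.

\section{Proof of Proposition \ref{prop:lower}}

The signals supported on the multiples of $N/M$ form a copy of $\mathbb C^M$. The non-zero ones have $\Delta\geq N/M\geq CN/K$. Masking does not enlarge the support, so every masked DFT is $M$-periodic. The data therefore consist of the values of at most $RM$ distinct Hermitian forms on $\mathbb C^M$.

Heinosaari, Mazzarella and Wolf \cite{HMW} proved that at least $4M-4-2\alpha$ Hermitian forms are needed to distinguish all unit vectors of $\mathbb C^M$ up to phase, where $\alpha$ is the number of ones in the binary expansion of $M-1$. We have $\alpha\leq2$ for $M=9,10$, $\alpha\leq3$ for $11\leq M\leq15$, and $\alpha\leq\log_2M$ always. So this bound exceeds $3M$ for every $M\geq9$, which proves part 1.

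Next, let $\mathcal D$ be the set of residues $l-l'$ modulo $M$ for which $D^{(l)}$ and $D^{(l')}$ occur in the same mask. Suppose that some residue $a\neq0$ is not in $\mathcal D$. Consider the signal whose DFT is $1$ on $M\mathbb Z$, $e^{i\vartheta}$ on $a+M\mathbb Z$, and zero elsewhere. It is supported on the multiples of $N/M$. No measurement involves both residue classes, so the data do not depend on $\vartheta$, contrary to the hypothesis. Thus $\mathcal D$ contains all $M-1$ non-zero residues. It contains at most four of them for the masks \eqref{old}, and at most $Rs(s-1)$ in part 3. \qed

\section{Appendix: Proof of Lemma \ref{lem:local}}

Several ingredients come from earlier work. Products of integer shifts of a Gaussian are half-integer shifts of a narrower Gaussian; this was used for phase retrieval in \cite{Gro,GL}. Anti-diagonal sums, combined with a count of negative eigenvalues, underlie \cite{Chen,Kech}. The identity \eqref{bezout} below is of the kind known from dual windows of Gaussian Gabor frames \cite{Jan}.

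We consider three weighted anti-diagonal sums $p_0,p_1,p_2$ of $H$. The five masks control $p_0$ and $p_1$ linearly. They leave one further relation, which has positive coefficients and so controls $p_2$ through Hypothesis 2. Analytic continuation then gives the bound on $H$.

\medskip\noindent\textbf{Convention.}
Extend $H$ and $y$ by zero. We write $f\lesssim\beta$ if $|f|=O(\beta)$ on the current \emph{window}, which is initially $[-L,L]$. Suppose that $f=O(1)$ everywhere and $f\lesssim\beta$, where $\beta\geq\epsilon^3$. Convolve $f$, over $\mathbb Z$, $\frac12\mathbb Z$ or $\mathbb R$, with a kernel that is $O(e^{-t^2/2})$. The result is $O(1)$ everywhere. It is $O(\beta)$ on the window shortened by $L/50$ at each end, because the tail of the kernel contributes $O(e^{-L^2/5000})=O(\epsilon^3)$. All kernels below have this decay and are applied one at a time. A shift by at most $2$ also counts as one shortening. There are fewer than 25 successive shortenings, so the window always contains $[-L/2,L/2]$.

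\subsection{The five measurements}

For $s\in\frac12\mathbb Z$ and $j=0,1,2$, define
\[
p_j[s]=\sum_{a+b=2s}H[a,b]\,(i(b-a))^je^{-(b-a)^2/2},\qquad
F_j(\xi)=\sum_sp_j[s]e^{-2(\xi-s)^2}.
\]
The $p_j$ are real and $O(1)$. Put $p_\pm=p_0\pm\epsilon p_1+\frac12\epsilon^2p_2$. For a sequence $p$ on $\frac12\mathbb Z$ and $m\in\mathbb Z$, let
\[
(S^\pm_\theta p)[m]=\sum_s(\pm1)^{2s}p[s]e^{-2(m+\theta-s)^2},
\]
and abbreviate $P=S_0^+$, $Q=S_{1/2}^+$, $P'=S_0^-$, $Q'=S_{1/2}^-$.

Dropping the restriction $|l|,|l'|\leq L$ in Hypothesis 3 changes the sums by $O(e^{-L^2})$. With $l=m-a$, $l'=m-b$, $s=(a+b)/2$ and $d=b-a$, we have
\[
(l+\theta)^2+(l'+\theta)^2=2(m+\theta-s)^2+\tfrac12d^2,\qquad l-l'=d,\qquad(-1)^{l+l'}=(-1)^{2s}.
\]
Expand to second order in $\epsilon$. The remainders are bounded by $\epsilon^3$ times fixed polynomials in $|d|$ and $|m-s|$, which the Gaussians absorb. Masks $0,\ldots,4$ give
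\begin{gather}
Q(p_++p_-)-\epsilon^2Qp_2\lesssim\epsilon^3,\label{m0}\\
Pp_++\tfrac12\epsilon^2Pp_2-2\epsilon^2\tilde p\lesssim\epsilon^3,\label{m1}\\
P'p_+\lesssim\epsilon^3,\qquad Pp_-\lesssim\epsilon^3,\qquad Q'p_-\lesssim\epsilon^3,\label{m234}
\end{gather}
where $\tilde p[m]=\sum_s(m-s)^2e^{-2(m-s)^2}p_0[s]$. The left side of \eqref{m0} is simply $2Qp_0$.

\subsection{Convolution identities}

Let $\Gamma_\theta[n]=e^{-2(n+\theta)^2}$ and $G_\theta[n]=e^{-(n+\theta)^2}$. Split $p$ into two sequences on $\mathbb Z$, namely $p^{(1)}[n]=p[n]$ and $p^{(2)}[n]=p[n+\frac12]$. Then
\[
S^\pm_\theta p=\Gamma_\theta*p^{(1)}\pm\Gamma_{\theta-1/2}*p^{(2)}.
\]
So each of our operators is a row $U=(U_1,U_2)$ over the commutative convolution algebra. Write $[U,V]=U_1*V_2-U_2*V_1$. Cramer's rule reads
\begin{equation}\label{cramer}
[U,V]*p^{(1)}=V_2*Up-U_2*Vp,\qquad[U,V]*p^{(2)}=U_1*Vp-V_1*Up,
\end{equation}
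and the linear relation among three rows reads
\begin{equation}\label{three}
[U,P]*Qp=[U,Q]*Pp-[P,Q]*Up .
\end{equation}
We have $[S^-_{\theta'},S^+_\theta]=\Gamma_{\theta'}*\Gamma_{\theta-1/2}+\Gamma_{\theta'-1/2}*\Gamma_\theta$. Applying $2\alpha^2+2\beta^2=(\alpha+\beta)^2+(\alpha-\beta)^2$ to each term gives
\[
[S^-_{\theta'},S^+_\theta]=\Big(\sum_{j\in\mathbb Z}e^{-(j+\theta'-\theta+1/2)^2}\Big)G_{\theta+\theta'-1/2}.
\]
Thus, up to positive numerical factors,
\begin{equation}\label{minors}
[P',P]=G_{-1/2},\qquad[P',Q]=G_0,\qquad[Q',P]=G_0,\qquad[Q',Q]=G_{1/2}.
\end{equation}
The same computation shows that $[P,Q][n]=O(e^{-n^2})$.

We also need sequences $v,v'$, both $O(e^{-n^2/2})$, such that
\begin{equation}\label{bezout}
v*G_0+v'*G_{-1/2}=\delta,
\end{equation}
where $\delta$ is the unit impulse. To construct them, let
\[
\Pi(z)=\prod_{n\geq1}(1-e^{-n}z)(1-e^{-n}/z)=\sum_{j\in\mathbb Z}\gamma_jz^j .
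\]
For $j\geq0$ we have $|\Pi|=O(e^{j^2/2})$ on $|z|=e^j$. Cauchy's estimate and the symmetry $\gamma_{-j}=\gamma_j$ give $\gamma_j=O(e^{-j^2/2})$. Hence $c_j=\gamma_je^{j^2/4}/\Pi(1)$ is $O(e^{-j^2/4})$, and for $n\in\mathbb Z$,
\[
\sum_jc_je^{-(n-j/2)^2}=e^{-n^2}\Pi(e^n)/\Pi(1)=\delta[n].
\]
This is \eqref{bezout} with $v[n]=c_{2n}$ and $v'[n]=c_{2n+1}$. Since $G_{1/2}$ is a shift of $G_{-1/2}$, the pair $G_0,G_{1/2}$ satisfies an identity of the same kind.

\subsection{The sums $p_0$ and $p_1$ are small}

By \eqref{m0}--\eqref{m234}, each of $Q(p_++p_-)$, $Pp_+$, $P'p_+$, $Pp_-$, $Q'p_-$ is $\lesssim\epsilon^2$. Use \eqref{three} with $(U,p)=(P',p_+)$ and with $(U,p)=(Q',p_-)$. By \eqref{minors},
\[
G_{-1/2}*Qp_+\lesssim\epsilon^2,\qquad G_0*Qp_-\lesssim\epsilon^2 .
\]
The second bound and $Q(p_++p_-)\lesssim\epsilon^2$ give $G_0*Qp_+\lesssim\epsilon^2$. By \eqref{bezout}, $Qp_+\lesssim\epsilon^2$, and so also $Qp_-\lesssim\epsilon^2$.

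Now apply \eqref{cramer} to $p_+$ with the pairs $(P',P)$ and $(P',Q)$, and to $p_-$ with the pairs $(Q',P)$ and $(Q',Q)$. By \eqref{minors} and \eqref{bezout}, we get $p_\pm\lesssim\epsilon^2$. Therefore $p_0\lesssim\epsilon^2$ and $p_1\lesssim\epsilon$, and consequently
\begin{equation}\label{lin}
F_0,\ F_0',\ F_0'',\ \tilde p\lesssim\epsilon^2,\qquad F_1\lesssim\epsilon .
\end{equation}

\subsection{The function $F_2$ is almost non-negative}

For $\xi\in\mathbb C$, let $g_\xi[a]=e^{-(\xi-a)^2}$, with primes denoting derivatives in $\xi$. Define the entire function
\[
\mathcal H(\xi,\zeta)=\langle g_\xi,g_{\bar\zeta}\rangle=\sum_{a,b}H[a,b]e^{-(\xi-a)^2-(\zeta-b)^2}.
\]
Its derivatives of any fixed order are $O(1)$ on $\mathbb R^2$. With $s$ and $d$ as before,
\[
\mathcal H(\xi+t,\xi-t)=\sum_{a,b}H[a,b]e^{-2(\xi-s)^2}e^{-(d+2t)^2/2}.
\]
Differentiating in $\xi$ and in $t$ at $t=0$, we find that at the point $(\xi,\xi)$,
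\begin{equation}\label{jets}
\begin{gathered}
\mathcal H=F_0,\qquad\partial_1\mathcal H=\tfrac12F_0'+iF_1,\\
E:=\partial_1\partial_2\mathcal H=F_2+F_0+\tfrac14F_0'',\qquad(\partial_1^2+\partial_2^2)\mathcal H=F_0''-2E .
\end{gathered}
\end{equation}
Let $\xi$ be real and in the window. By \eqref{lin} and \eqref{jets}, the Gram matrix of $g_\xi'$ and $g_\xi''-\epsilon^{-1}g_\xi$ is
\[
\begin{pmatrix}E&O(1)\\O(1)&2E/\epsilon+O(1)\end{pmatrix}.
\]
It is not negative definite, because a non-trivial combination of the two vectors lies in $\mathcal N$. It would be negative definite if $E\leq-\Lambda\epsilon^{1/2}$ for a large enough numerical constant $\Lambda$. Hence $E\geq-O(\epsilon^{1/2})$. The negative part $F_2^-=\max(-F_2,0)$ therefore satisfies
\begin{equation}\label{neg}
F_2^-\lesssim\epsilon^{1/2}.
\end{equation}

\subsection{The function $F_2$ is small}

By \eqref{lin}, the term with $\tilde p$ can be dropped from \eqref{m1}. Using \eqref{three} again, now with errors of order $\epsilon^3$, we obtain
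\[
[P',P]*Qp_++\tfrac12\epsilon^2[P',Q]*Pp_2\lesssim\epsilon^3,\qquad[Q',P]*Qp_-\lesssim\epsilon^3 .
\]
Convolve \eqref{m0} with $[Q',P]*[P',P]$, substitute these two relations, and divide by $-\epsilon^2$. This gives
\[
[Q',P]*\Big([P',P]*Qp_2+\tfrac12[P',Q]*Pp_2\Big)\lesssim\epsilon .
\]
Here $(Pp_2)[m]=F_2(m)$ and $(Qp_2)[m]=F_2(m+\frac12)$. By \eqref{neg}, the same expression with $|F_2|=F_2+2F_2^-$ in place of $F_2$ is $\lesssim\epsilon^{1/2}$. By \eqref{minors}, the kernels are fixed sequences with strictly positive entries. Keeping only their central terms, we conclude that $F_2\lesssim\epsilon^{1/2}$ on $\frac12\mathbb Z$.

To pass from $\frac12\mathbb Z$ to $\mathbb R$, take $c\in\frac14+\frac12\mathbb Z$ and $s\in\frac12\mathbb Z$, and write
\[
e^{-2(\xi-c)^2}e^{-2(\xi-s)^2}=e^{-(c-s)^2}e^{-(2\xi-c-s)^2}.
\]
As $\xi$ runs over $\frac12\mathbb Z$, the number $2\xi-c-s$ runs over $\mathbb Z+\frac14$ or over $\mathbb Z-\frac14$. The sum of the last factor is the same in both cases, and its integral over $\mathbb R$ is $\sqrt\pi/2$. So there is a numerical constant $\kappa>0$ with
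\[
\int_{\mathbb R}e^{-2(\xi-c)^2}F_2(\xi)\,d\xi=\kappa\sum_{\xi\in\frac12\mathbb Z}e^{-2(\xi-c)^2}F_2(\xi).
\]
Together with \eqref{neg}, this shows that $\int e^{-2(\xi-c)^2}|F_2(\xi)|\,d\xi=O(\epsilon^{1/2})$ for all such $c$ in the window. Since $F_2$ and $F_2'$ are $O(1)$, a value $|F_2(\xi)|=\beta$ contributes at least a numerical multiple of $\beta^2$ to the integral for the nearest $c$. Therefore
\begin{equation}\label{Esmall}
F_2\lesssim\epsilon^{1/4},\qquad E\lesssim\epsilon^{1/4}.
\end{equation}

\subsection{From the diagonal to the entries of $H$}

Put $\rho=24k\leq L/2$, and define
\[
u(\xi)=\sum_ay[a]g_\xi[a],\qquad w_\xi=u(\xi)g_\xi'-u'(\xi)g_\xi,\qquad\mathcal W(\xi,\zeta)=\langle w_\xi,w_{\bar\zeta}\rangle .
\]
The functions $u,u',\mathcal H,\partial_1\mathcal H,\mathcal W$ are entire. They are $O(1)$ for real arguments, and at most $e^{O(k^2)}$ for arguments of modulus at most $4\rho$. For $\xi\in[-\rho,\rho]$, equations \eqref{lin}, \eqref{jets} and \eqref{Esmall} give $\langle w_\xi,w_\xi\rangle=O(\epsilon^{1/4})$. Since $w_\xi\in\mathcal N$, the Cauchy--Schwarz inequality gives $\mathcal W=O(\epsilon^{1/4})$ on $[-\rho,\rho]^2$.

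We use two classical facts about an entire function $f$.
\begin{itemize}
\item[(a)] If $|f|\leq M$ on $|z|\leq\rho$ and $|f|\leq\beta M$ on $[-\rho,\rho]$, where $\beta\leq1$, then $|f|\leq\beta^{1/3}M$ on $|z|\leq\rho/2$. This is the two-constants theorem in the two half-discs. At the points in question, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$.
\item[(b)] If $f(0)=1$ and $|f|\leq M$ on $|z|\leq e\rho$, then $|f|\geq M^{-8}$ on $|z|\leq\rho/2$, outside a family of discs whose radii sum to at most $\rho/32$. This is the minimum modulus theorem \cite[Ch.~I, Theorem 11]{Levin}, with its parameter equal to $1/64$.
\end{itemize}
Apply (a) to $\mathcal W$ in each variable in turn, and apply it once to each of $F_0$ and $\frac12F_0'+iF_1$. For $|\xi|,|\zeta|\leq\rho/2$, we get
\begin{equation}\label{disc}
|\mathcal W(\xi,\zeta)|+|\mathcal H(\xi,\xi)|+|\partial_1\mathcal H(\xi,\xi)|\leq e^{O(k^2)}\epsilon^{1/36}.
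\end{equation}

For integers $a$ and $n$, direct integration gives
\begin{equation}\label{extract}
\frac1\pi\int_{-\pi/2}^{\pi/2}g_{n+it}[a]\,e^{-t^2}dt=\delta[n-a].
\end{equation}
With $n=0$, this and Hypothesis 1 show that $|u(\xi_0)|\geq\mu$ for some $\xi_0$ with $|\xi_0|\leq\pi/2$. Apply (b) to $u(\xi_0+z)/u(\xi_0)$. The moduli of the excluded points $\xi_0+z$ form a set of measure at most $\rho/16$. Hence there is a circle $\mathcal C$, centered at $0$ and with radius in $[\rho/8,\rho/4]$, on which
\[
|u|\geq\mu^9e^{-O(k^2)}.
\]
The entire function $u^\#(\zeta)=\overline{u(\bar\zeta)}$ obeys the same bound on $\mathcal C$. In a neighborhood of $\mathcal C\times\mathcal C$, put
\[
\Phi(\xi,\zeta)=\frac{\mathcal H(\xi,\zeta)}{u(\xi)u^\#(\zeta)},\qquad\text{so that}\qquad
\partial_1\partial_2\Phi(\xi,\zeta)=\frac{\mathcal W(\xi,\zeta)}{u(\xi)^2u^\#(\zeta)^2}.
\]
By \eqref{disc}, the quantities $\Phi(\xi,\xi)$, $\partial_1\Phi(\xi,\xi)$ and $\partial_1\partial_2\Phi(\xi,\zeta)$ have modulus at most $e^{O(k^2)}\mu^{-36}\epsilon^{1/36}$ for $\xi,\zeta\in\mathcal C$. Integrating along arcs of $\mathcal C$,
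\[
\partial_1\Phi(\xi,\zeta)=\partial_1\Phi(\xi,\xi)+\int_\xi^\zeta\partial_1\partial_2\Phi(\xi,z)\,dz,\qquad
\Phi(\xi,\zeta)=\Phi(\zeta,\zeta)+\int_\zeta^\xi\partial_1\Phi(z,\zeta)\,dz .
\]
So a bound of the same form holds for $\Phi$, and hence for $\mathcal H$, on $\mathcal C\times\mathcal C$. By the maximum principle in each variable, it holds for $\mathcal H(\xi,\zeta)$ whenever $|\xi|,|\zeta|\leq\rho/8=3k$. Finally, \eqref{extract} gives
\[
H[a,b]=\frac1{\pi^2}\int_{-\pi/2}^{\pi/2}\int_{-\pi/2}^{\pi/2}\mathcal H(a+it,b+it')\,e^{-t^2-t'^2}\,dt\,dt' .
\]
For $|a|,|b|\leq k$, both arguments have modulus at most $k+\pi/2\leq3k$. Therefore $|H[a,b]|\leq e^{O(k^2)}\mu^{-36}\epsilon^{1/36}$. \qed

\end{document}
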